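\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limit theorems for queuing systems with arbitrary inter-arrival times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider first-in, first-out queues whose service times are i.i.d., non-degenerate, of finite variance and independent of the arrivals. If there are several servers, we also assume that service times can be arbitrarily short. We prove that, given the arrival times, the fraction of the first $n$ customers who wait longer than a fixed threshold is within $O(n^{-1/2})$ of its conditional mean, with a constant that does not depend on the arrivals. No stationarity, mixing or load condition is needed. A conditional functional central limit theorem follows for every ergodic subcritical arrival process. For one server with a bounded service density we also obtain an unconditional central limit theorem for subcritical arrivals with short memory, a class which is preserved by passage through subcritical single-server queues. The key step is a forgetting estimate that is uniform over all arrival sequences.
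\end{abstract}

\textbf{Keywords:} Queuing; G/GI/c queue; Dependent inter-arrival times; Concentration inequality; Central limit theorem; Random environment

\section{Introduction}

The performance of a service system is commonly reported as the fraction of customers who wait longer than a prescribed time. To judge such a figure, whether measured or simulated, one has to know how much it fluctuates. For a stable queue with renewal arrivals, regeneration gives the answer \cite{iglehart}. Actual arrival streams, however, may come from appointment books or from other queues. They may be strongly correlated, and they may overload the system for long periods.

We consider a queue with $c\ge1$ servers, an infinite buffer and the first-in, first-out discipline. Customer $n\in\N=\{0,1,\ldots\}$ has service time $S_n\ge0$, and $Z_{n+1}\ge0$ is the time between the arrivals of customers $n$ and $n+1$. Let $V_n=(V_n^1,\ldots,V_n^c)$ be the workloads that customer $n$ finds at the servers, listed in increasing order. They obey the \emph{Kiefer--Wolfowitz recursion} \cite{kw}
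\begin{equation}\label{eq:kw}
V_{n+1}=\operatorname{sort}\big((V_n^1+S_n-Z_{n+1})_+,(V_n^2-Z_{n+1})_+,\ldots,(V_n^c-Z_{n+1})_+\big),
\end{equation}
and the waiting time of customer $n$ is $W_n:=V_n^1$. For $c=1$ this is the Lindley recursion. Unless another initial state is specified, $V_0=0$. We are interested in the sums
\begin{equation*}
T_n:=\Phi(W_1)+\ldots+\Phi(W_n),
\end{equation*}
the main example being $\Phi=1_{(x,\infty)}$.

Loynes \cite{loynes} constructed a stationary regime for ergodic inputs in the \emph{subcritical} case $\E[S_0]<c\,\E[Z_0]$; see also \cite{borovkov,gyorfi}. Lovas and R\'asonyi \cite{lr1,lr2} proposed to freeze the arrivals and to treat the queue as a Markov chain in a random environment. With statistical applications in view, they proved the following in \cite{lr2}.

\begin{theorem}\label{thm:lr}
Let $c=1$ and let the queue be subcritical. Let $Z$ be bounded, stationary and ergodic, and let $n^{-1}\ln\E[e^{\alpha(Z_1+\ldots+Z_n)}]$ converge to a differentiable function of $\alpha$ near $0$. Let the service times be i.i.d.\ and independent of $Z$, with a finite exponential moment and a density bounded away from $0$ on compact subsets of $\R_+$. Then the law of $W_n$ converges in total variation at a stretched exponential rate, and $T_n/n$ converges in probability to the stationary mean of $\Phi$ for every bounded measurable $\Phi$. \hfill$\Box$
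\end{theorem}

They remarked that their method would give an error of order $n^{-1/6}$ for $T_n/n$ if $Z$ mixes well enough, and they left the precise conditions open. Later, Truquet \cite{truquet} obtained strong laws, without a rate, for chains in ergodic environments. Lovas \cite{lovas} proved a functional central limit theorem for the single-server queue under strong mixing and a contractivity condition, and Lovas and Truquet \cite{lt} weakened the conditions under which such chains inherit mixing. Limit theorems conditional on the environment were proved by Cogburn \cite{cogburn}, Kifer \cite{kifer} and Hafouta \cite{hafouta}, for discrete state spaces or under Doeblin-type conditions. The fluctuation results in these works rest on quantitative control of how fast the chain forgets its state.

For a queue with general arrivals no such control is available, since busy periods can be arbitrarily long. Our main observation is that it is not needed. A perturbation of the queue may persist for very long, but it can affect only a bounded expected number of customers with \emph{short} waits, however the arrivals are arranged. As a result, the fluctuations caused by the service times can be analysed with no hypothesis on the arrivals. As far as we know, this has not been noticed before, even for one server.

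We write $\|v\|$ for the maximum norm and $|v|$ for the sum of the coordinates of $v\in\R_+^c$. Constants denoted by $C$ depend only on the law of $S_0$. Constants denoted by $K$ may also depend on $c$ and on the threshold $x$ below. Both may change from line to line, and \emph{neither depends on the arrivals or on the initial state}. The following hypothesis is in force in all our results.

\begin{assumption}\label{basic}
The sequence $(S_n)$ is i.i.d.\ and independent of $Z=(Z_n)$. The variable $S_0$ is not a.s.\ constant and $\E[S_0^2]<\infty$. If $c\ge2$, then $\P(S_0<\eps)>0$ for all $\eps>0$. The function $\Phi:\R_+\to[0,1]$ is measurable and constant on $(x,\infty)$, where $x\ge0$.
\end{assumption}

The service times of Theorem \ref{thm:lr} satisfy this for every $c$. Our first result is the forgetting estimate.

\begin{theorem}\label{thm:forget}
Let $Z$ be any deterministic sequence. Let $W$, $W'$ be the waiting times in two queues with the same inputs and with initial states $v$, $v'$. Then
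\begin{equation}\label{eq:count}
\sum_{n=0}^\infty\P\big(W_n\ne W_n',\ \min(W_n,W_n')\le x\big)\le K(1+\|v-v'\|),
\end{equation}
and hence
\begin{equation}\label{eq:forget}
\sum_{n=0}^\infty\E|\Phi(W_n)-\Phi(W_n')|\le K(1+\|v-v'\|).
\end{equation}
If $c=1$ and $\Phi$ is monotone, then \eqref{eq:forget} holds with $K=C(1+x)$.
\end{theorem}

It implies that waiting time averages concentrate like averages of independent variables.

\begin{theorem}\label{thm:conc}
For an arbitrary sequence $Z$ and all $n\ge1$, almost surely,
\begin{equation*}
\Var(T_n\mid Z)\le K^2n .
\end{equation*}
If $q\ge2$ and $\E[S_0^q]<\infty$, then the conditional $L^q$-norm of $T_n-\E[T_n\mid Z]$ is at most $C_qK\sqrt n$, where $C_q$ depends only on $q$ and the law of $S_0$. If $S_0$ has a finite exponential moment, then
\begin{equation*}
\P\big(|T_n-\E[T_n\mid Z]|\ge nu\mid Z\big)\le2e^{-nu^2/K^2},\quad u>0 .
\end{equation*}
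If $c=1$ and $\Phi$ is monotone, one can take $K=C(1+x)$.
\end{theorem}

\begin{remark}{\rm
The factor $1+x$ has the optimal order. Take $c=1$ and $Z_n=\E[S_0]$, so that $n^{-1/2}W_{\lfloor nt\rfloor}$ converges to a reflected Brownian motion. For $\Phi=1_{(x,\infty)}$ with $x=\sqrt n$, the ratio $T_n/n$ has a non-degenerate limit law, so $\Var(T_n)$ is of order $x^2n$. The same example shows that the theorem fails for general bounded $\Phi$: take the indicator of $\bigcup_k(k!,2\,k!]$ and $n=(k!)^2$.}
\end{remark}

In a stationary setting we extend $S$ and $Z$ to the index set $\Z$. If $Z$ is ergodic and the queue is subcritical, the queues started empty at time $-m$ increase, as $m\to\infty$, to a finite stationary solution $(\bar V_n)$ of \eqref{eq:kw}, see \cite{loynes}. We put $\bar W_n:=\bar V_n^1$ and $\mu:=\E[\Phi(\bar W_0)]$. Ergodicity alone then gives Gaussian fluctuations.

\begin{theorem}\label{thm:quenched}
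Let $Z$ be stationary and ergodic with $\E[S_0]<c\,\E[Z_0]\le\infty$. There is a constant $\sigma\ge0$ such that, for almost every realization of $Z$, the conditional law of
\begin{equation*}
n^{-1/2}\big(T_{\lfloor nt\rfloor}-\E[T_{\lfloor nt\rfloor}\mid Z]\big),\quad t\in[0,1],
\end{equation*}
converges in $D[0,1]$ to the law of a Brownian motion with variance $\sigma^2$, and $n^{-1}\Var(T_n\mid Z)\to\sigma^2$. If $\Phi=1_{(x,\infty)}$ and $S_0$ is unbounded, then $\sigma>0$.
\end{theorem}

\begin{remark}{\rm
Given the law of $S_0$, the conditional mean and variance can be found by simulating service times along the observed arrivals. Moreover, the characteristic function of $n^{-1/2}(T_n-n\mu)$ equals $e^{-\sigma^2u^2/2}$ times that of $n^{-1/2}(\E[T_n\mid Z]-n\mu)$, up to $o(1)$. So the former sequence converges in law if and only if the latter does, and the limits differ by an independent Gaussian term.}
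\end{remark}

It remains to study $\E[T_n\mid Z]$ as a function of $Z$. Here we use the coupling measure of dependence introduced by Wu \cite{wu}.

\begin{definition}
We say that $Z$ has \emph{short memory} if $\E[Z_0]<\infty$, $Z_n=\psi(\eps_n,\eps_{n-1},\ldots)$ for an i.i.d.\ sequence $(\eps_n)_{n\in\Z}$ and a measurable $\psi$, and
\begin{equation*}
\Delta:=\sum_{n\ge0}|Z_n-Z_n^*|\in L^2 .
\end{equation*}
Here $Z^*$ is obtained by replacing $\eps_0$ with an independent copy.
\end{definition}

\begin{theorem}\label{thm:annealed}
Suppose either that $\Phi$ is Lipschitz continuous, or that $c=1$, $\Phi=1_{(x,\infty)}$ and $S_0$ has a bounded density.
\begin{enumerate}
\item[(a)] For two queues with the same initial state and service times, and with deterministic inter-arrival times $(z_j)$ and $(z_j')$,
\begin{equation*}
\sum_{j=1}^n\E|\Phi(W_j)-\Phi(W_j')|\le L\sum_{j=1}^n|z_j-z_j'|,\quad n\ge1 .
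\end{equation*}
Here $L=K\operatorname{Lip}(\Phi)$ in the first case and $L=C(1+x)$ in the second.
\item[(b)] If $Z$ has short memory and $\E[S_0]<c\,\E[Z_0]$, then $n^{-1/2}(T_n-n\mu)$ converges in law to a centred, possibly degenerate, Gaussian variable.
\end{enumerate}
\end{theorem}

Short memory is inherited by the departures of a stationary subcritical single-server queue (Lemma \ref{lem:dep}). Hence part (b) applies at every station of a subcritical tandem of such queues with short memory input. For tandems with arbitrary input see Remark \ref{rem:tandem}.

\begin{remark}{\rm
Our theorems do not contain those of \cite{lovas}, which allow unbounded $\Phi$ when the arrivals are strongly mixing. For $c\ge2$ we do not know whether the assumption $\P(S_0<\eps)>0$ can be removed, nor the optimal dependence of $K$ on $x$.}
\end{remark}

Section \ref{sec:walk} contains two estimates for random walks. Theorems \ref{thm:forget} and \ref{thm:conc} are proved in Sections \ref{sec:single} and \ref{sec:multi}, Theorem \ref{thm:quenched} in Section \ref{sec:erg}, and Theorem \ref{thm:annealed} in Section \ref{sec:short}.

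\section{Random walks above an arbitrary boundary}\label{sec:walk}

Suppose that customer $t$ has a short wait. We cannot argue that the queue is likely to empty soon afterwards, since a large batch may be about to arrive. We argue instead that it could have emptied just \emph{before}, had the last few services been shorter. This fails when those services were already unusually short, and the first lemma deals with that case.

Let $U_0,U_1,\ldots$ be i.i.d., and let $g$ be a measurable function with values in $[-1,2]$ and $\E[g(U_0)]=2\theta>0$. For an even number $m_0\ge2$, put
\begin{equation*}
m_j:=2^jm_0,\quad\theta_j:=\theta(1-2^{-1-j/4}),\quad\pi_0:=1,\quad\pi_j:=e^{-m_0\theta^22^{j/2}/2000}\ \ (j\ge1).
\end{equation*}
Note that $\theta/2\le\theta_j<\theta$. For $t\ge m_0$, let $J=J(t)$ be the largest $j$ with $m_j\le t$. For $0\le j\le J$, the \emph{$j$th window} is $\{t-m_j,\ldots,t-1\}$, and $R_{t,j}$ is the event that the average of $g(U_i)$ over this window is at least $\theta_j$.

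We use Hoeffding's inequality \cite{hoeffding}: the average of $m$ variables in $[-1,2]$, independent or sampled without replacement, falls below its expectation by $u$ or more with probability at most $e^{-2mu^2/9}$.

\begin{lemma}\label{lem:perm}
Let $t\ge m_0$ and let $A,A_0,\ldots,A_J$ be events determined by $U_0,\ldots,U_{t-1}$. Suppose that each $A_j$ contains $A\cap R_{t,j}\cap\ldots\cap R_{t,J}$ and is invariant under permutations of the variables in the $j$th window. Then
\begin{equation*}
\P(A)\le\sum_{j=0}^J\pi_j\P(A_j\cap R_{t,j})+\P(A\setminus R_{t,J}).
\end{equation*}
\end{lemma}

\begin{proof}
On $A\cap R_{t,J}$, let $j$ be the least index such that $R_{t,j},\ldots,R_{t,J}$ all occur. Then $A_j\cap R_{t,j}$ occurs and, if $j\ge1$, $R_{t,j-1}$ fails. Permute the variables of the $j$th window uniformly at random. This changes neither their joint law nor the event $A_j\cap R_{t,j}$, and it turns the $(j-1)$th window into a sample without replacement from the $j$th. Since $\theta_j-\theta_{j-1}\ge0.09\,\theta\,2^{-j/4}$, Hoeffding's inequality gives
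\begin{equation*}
\P\big((A_j\cap R_{t,j})\setminus R_{t,j-1}\big)\le\pi_j\P(A_j\cap R_{t,j}).\qedhere
\end{equation*}
\end{proof}

From now on $Y_t:=S_0+\ldots+S_{t-1}$ and $\F_t:=\sigma(S_0,\ldots,S_{t-1})$. As $S_0$ is not constant, we can fix $s_0\ge0$, $d>0$ and $p\in(0,1/2]$ with
\begin{equation*}
\P(S_0\le s_0)\ge p,\qquad\P(S_0\ge s_0+d)\ge p .
\end{equation*}
The Kolmogorov--Rogozin inequality (Chapter III of \cite{petrov}) gives
\begin{equation}\label{eq:kr}
\sup_y\P(y\le Y_t\le y+1)\le C(t+1)^{-1/2}.
\end{equation}

The next lemma bounds the Green function of $Y$ killed at an arbitrary boundary. Its proof combines Lemma \ref{lem:perm} with the classical antichain method for concentration functions \cite{erdos,lubell}; see \cite{agkw} for the Bernoulli decomposition.

\begin{lemma}\label{lem:green}
Let $(b_t)$ be any real sequence and let $\tau$ be an $(\F_t)$-stopping time such that $\P(\tau\le t+2\mid\F_t)\ge p^2$ on $\{Y_t\le b_t\}$, for all $t$. Let $y\ge0$, and let $I_t\subset(-\infty,b_t+y]$ be intervals of length at most $1$. Then
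\begin{equation*}
\sum_{t=0}^\infty\P(\tau>t,\ Y_t\in I_t)\le C(1+y).
\end{equation*}
\end{lemma}

\begin{proof}
After subdividing, we may assume that the intervals also have length less than $d$. Write $S_i=Q(U_i)$, where $Q$ is the quantile function of $S_0$ and the $U_i$ are independent and uniform on $(0,1)$. Call $i$ \emph{low} if $U_i<p$ and \emph{high} if $U_i>1-p$. If $i$ is high, subtracting $1-p$ from $U_i$ makes it low and decreases $S_i$ by at least $d$.

Let $k:=\lceil y/d\rceil+1$. Let $g(U_i)$ equal $1+1/k$ if $i$ is high, $-1$ if $i$ is low, and $0$ otherwise. Then $\theta=p/(2k)$. Choose $m_0:=2\lceil12k^2/p^2\rceil$, so that
\begin{equation*}
m_0\le Ck^2,\qquad m_0\theta^2\ge6,\qquad m_0\theta/2\ge6k .
\end{equation*}
For $t\ge m_0$ we apply Lemma \ref{lem:perm} to $A:=\{\tau>t,\,Y_t\in I_t\}$ and $A_j:=\{\tau>t-m_j,\,Y_t\in I_t\}$. We claim that
\begin{equation}\label{eq:flip}
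\P(A_j\cap R_{t,j})\le\frac{e^2}{k}\,\P(\tau>t-m_j,\ Y_t\le b_t).
\end{equation}

Let $H$ be the set of indices in the $j$th window that are high or low, and let $N$ be its size. Condition on $H$, on the $U_i$ with $i<t$, $i\notin H$, and on $U_i-(1-p)1_{\{i\text{ is high}\}}$ for $i\in H$. This determines the event $\{\tau>t-m_j\}$. The set $B$ of high indices in the window is now a uniform subset of $H$, and $Y_t=Y(B)$, where removing an element of $B$ decreases $Y(B)$ by at least $d$.

Let $\emptyset=B_0\subset\ldots\subset B_N=H$ be a uniformly chosen maximal chain, and let $\omega_l:=2^{-N}\binom Nl$. For every family $\mathcal A$ of subsets of $H$,
\begin{equation*}
\P(B\in\mathcal A)=\E\sum_{l=0}^N\omega_l1_{\{B_l\in\mathcal A\}} .
\end{equation*}
Along a given chain, at most one $l$ has $Y(B_l)\in I_t$. Suppose that $R_{t,j}$ holds for this $B_l$. Then $(1+1/k)l-(N-l)\ge6k$, whence $(1+1/k)(l-2k)\ge N-l+2k$. For $1\le i\le2k$ it follows that
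\begin{equation*}
\frac{\omega_{l-i}}{\omega_{l-i+1}}=\frac{l-i+1}{N-l+i}\ge\frac1{1+1/k},
\end{equation*}
so $\omega_{l-i}\ge e^{-2}\omega_l$. Moreover, $Y(B_{l-i})\le b_t+y-kd\le b_t$ for $k\le i\le2k$. Thus the members of the chain on which $Y\le b_t$ have total weight at least $ke^{-2}\omega_l$. This proves \eqref{eq:flip}.

By the hypothesis on $\tau$, the probability on the right of \eqref{eq:flip} is at most $p^{-2}\P(t-m_j<\tau\le t+2)$. Summing over $t$ and $j$ gives
\begin{equation*}
\sum_{t\ge m_0}\sum_{j\le J(t)}\pi_j\P(A_j\cap R_{t,j})\le\frac Ck\sum_{j\ge0}\pi_j(m_j+2)\le\frac{Cm_0}k\le Ck .
\end{equation*}
If $R_{t,J}$ fails, the average of $g(U_i)$ is below $\theta$ on one half of the $J$th window. Each half has more than $t/4$ elements. Apply Hoeffding's inequality to that half and \eqref{eq:kr} to the other. We get
\begin{equation*}
\sum_{t\ge m_0}\P(A\setminus R_{t,J})\le\sum_{t\ge1}Ct^{-1/2}e^{-t\theta^2/18}\le C/\theta\le Ck .
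\end{equation*}
Finally, by \eqref{eq:kr}, the times $t<m_0$ contribute at most $C\sqrt{m_0}\le Ck$.
\end{proof}

\section{Proof in the single-server case}\label{sec:single}

In this section and the next, the inter-arrival times are deterministic numbers $z_n$, and $a_n:=z_1+\ldots+z_n$ is the arrival time of customer $n$. We will often use two elementary properties of \eqref{eq:kw}. The vector $V_{n+1}$ is nondecreasing in $V_n$ and $S_n$ and nonincreasing in $z_{n+1}$. Also, for any two queues,
\begin{equation}\label{eq:nonexp}
\|V_{n+1}-V_{n+1}'\|\le\|V_n-V_n'\|+|S_n-S_n'|+|z_{n+1}-z_{n+1}'| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:forget} for $c=1$.]
By inserting intermediate initial states, we may assume that $v\le v'\le v+1$. Then $W_n\le W_n'\le W_n+1$ for all $n$. Let $b_n:=a_n-v'$ and $\tau:=\inf\{n\ge0:Y_n\le b_n\}$. For $n<\tau$ we have $W_n'=Y_n-b_n$. At time $\tau$ both queues are empty, and they coincide from then on. Lemma \ref{lem:green} gives
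\begin{equation}\label{eq:levels}
\sum_{n\ge0}\P\big(\tau>n,\ W_n'\in[l,l+1)\big)\le C(1+l),\quad l\in\N .
\end{equation}
Summing over $l\le x+1$ proves \eqref{eq:count}, and \eqref{eq:forget} follows.

Now let $\Phi$ be monotone. If $W_n'\in[l,l+1)$, then
\begin{equation*}
|\Phi(W_n)-\Phi(W_n')|\le o_l:=|\Phi(l+1)-\Phi((l-1)_+)| .
\end{equation*}
We have $\sum_lo_l\le2$, and $o_l=0$ for $l>x+1$. So \eqref{eq:levels} gives the constant $C(1+x)$.
\end{proof}

The following argument uses only \eqref{eq:forget}. It therefore covers every $c$ once Section \ref{sec:multi} is complete.

\begin{proof}[Proof of Theorem \ref{thm:conc}.]
Condition on $Z$, and let $K\ge1$ be the constant in \eqref{eq:forget}. Replacing $S_{i-1}$ by an independent copy $S'$ does not affect $V_0,\ldots,V_{i-1}$ and moves $V_i$ by at most $|S_{i-1}-S'|$. Apply \eqref{eq:forget} from time $i$ on and integrate over $S'$. This yields
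\begin{equation}\label{eq:diff}
\big|\E[T_n\mid\F_i]-\E[T_n\mid\F_{i-1}]\big|\le K\zeta_i,\qquad\zeta_i:=1+S_{i-1}+\E[S_0].
\end{equation}
The variance bound follows from the orthogonality of martingale differences, and the $L^q$ bound from Burkholder's inequality.

Suppose that $S_0$ has an exponential moment, and let $D$ be the martingale difference in \eqref{eq:diff}. Since $\zeta_i$ is independent of $\F_{i-1}$, there is $\lambda_0>0$, depending only on the law of $S_0$, such that
\begin{equation*}
\E[e^{\lambda D/K}\mid\F_{i-1}]\le1+\lambda^2\E[\zeta_i^2e^{|\lambda|\zeta_i}]\le e^{C\lambda^2},\quad|\lambda|\le\lambda_0 .
\end{equation*}
We may assume that $C\ge1/\lambda_0$. As $0\le T_n\le n$, only $u\le1$ matters. Chernoff's bound with $\lambda=\pm u/(2CK)$ gives $2e^{-nu^2/(4CK^2)}$, and it remains to rename the constant.
\end{proof}

\section{Proof in the multiserver case}\label{sec:multi}

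Throughout this section $\P(S_0<\eps)>0$ for all $\eps>0$. The two lemmas hold for every $c\ge1$. Let $\delta(v):=v^c-v^1$ be the \emph{spread} of a workload vector. Let $\beta_t:=a_t+W_t$ be the time when customer $t$ enters service; it is nondecreasing in $t$.

Since at most $c$ customers are served simultaneously, a set $I$ of customers who enter service during an interval of length $\ell$ satisfies
\begin{equation}\label{eq:pack}
\sum_{i\in I}\min(S_i,1)\le c(\ell+1).
\end{equation}
Furthermore, for $r<t$,
\begin{equation}\label{eq:work}
|V_t|\ge L_{r,t}:=|V_r|+S_r+\ldots+S_{t-1}-c(a_t-a_r),
\end{equation}
with equality if $W_{r+1},\ldots,W_t$ are all positive.

For $\eta>0$, call $n\ge1$ a \emph{clearing} if
\begin{equation*}
\max(V_{n-1}^c,\,W_{n-1}+S_{n-1})+\eta\le z_n ,
\end{equation*}
that is, if the system has been empty for at least $\eta$ units of time when customer $n$ arrives. Clearings play the role of Borovkov's renovating events \cite{borovkov}.

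\begin{lemma}\label{lem:clear}
There is $\eta>0$, depending only on $c$, $x$ and the law of $S_0$, such that for every initial state $v$ the first clearing $\tau$ satisfies
\begin{equation*}
\sum_{t=0}^\infty\P(\tau>t,\ W_t\le x)\le K(1+\delta(v)).
\end{equation*}
\end{lemma}

\begin{proof}
Let $E_t:=\{W_t\le x\}\cup\{|V_t|\le c(x+1)\}$. This event is decreasing in every service time, and it implies $W_t\le x+1$. Fix a horizon $n$ and put
\begin{equation*}
G:=\sum_{t=0}^n\P(\{\tau>t\}\cap E_t)<\infty .
\end{equation*}
It suffices to prove $G\le K(1+\delta(v))+G/2$.

We use the notation of Lemma \ref{lem:perm} with $U_i=S_i$ and $g(s)=\min(s,1)$. Put $\kappa:=\theta/(8c)$ and $p_1:=\P(S_0\le1)>0$. Choose $m_0\ge c$ so large that
\begin{equation}\label{eq:m0}
\kappa m_0\ge x+3,\qquad\sum_{\ell>m_0}\P(S_0\ge\kappa\ell)\le\frac14,\qquad\sum_{j\ge1}2\pi_jm_j\Big(\frac{m_j}{p_1}\Big)^c\le\frac14 .
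\end{equation}
Let $\eta:=1/(3m_0)$ and $t_0:=\max(m_0,\delta(v)/\kappa)$. The times $t<t_0$ contribute at most $K(1+\delta(v))$ to $G$. Below, $t_0\le t\le n$.

\emph{Step 1: long services.} Let $B_t$ be the event that $S_{t-\ell}\ge\kappa\ell$ for some $\ell$ with $m_0<\ell\le t$. The event $\{\tau>t-\ell\}\cap E_t$ is decreasing in $S_{t-\ell}$, so it is negatively correlated with $\{S_{t-\ell}\ge\kappa\ell\}$. Moreover,
\begin{equation*}
\sum_t\P(\{\tau>t-\ell\}\cap E_t)\le G+\sum_t\P(t-\ell<\tau\le t)\le G+\ell .
\end{equation*}
Using $\E[S_0^2]<\infty$, we obtain
\begin{equation}\label{eq:big}
\sum_t\P(\{\tau>t\}\cap E_t\cap B_t)\le\sum_{\ell>m_0}\P(S_0\ge\kappa\ell)(G+\ell)\le\frac G4+K .
\end{equation}

\emph{Step 2: old work is finished.} Let $A:=(\{\tau>t\}\cap E_t)\setminus B_t$. Fix $j\le J$ and write $r:=t-m_j$. We claim that on $A\cap R_{t,j}\cap\ldots\cap R_{t,J}$,
\begin{equation}\label{eq:old}
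a_r+V_r^c\le a_t-1 .
\end{equation}
Let $m_j\le\ell\le t$. The customers $t-\ell,\ldots,t-1$ include a window of index at least $j$ and of size more than $\ell/2$. So the sum of $\min(S_i,1)$ over them is at least $\theta\ell/4$. They enter service in $[\beta_{t-\ell},a_t+x+1]$. By \eqref{eq:pack} and \eqref{eq:m0},
\begin{equation}\label{eq:start}
\beta_{t-\ell}\le a_t+x+2-2\kappa\ell\le a_t-1-\kappa\ell .
\end{equation}
Now $a_r+V_r^c$ is the largest of $a_r$, $v^c$ and the completion times $\beta_i+S_i$, $i<r$. Taking $\ell=m_j$ in \eqref{eq:start} bounds $a_r\le\beta_r$. Taking $\ell=t$ bounds $v^c=\beta_0+\delta(v)$, because $\delta(v)\le\kappa t$. Taking $\ell=t-i$ bounds $\beta_i+S_i$, because $B_t$ fails. This proves \eqref{eq:old}.

\emph{Step 3: the smallest window.} Let $r=t-m_0$, and let $A_0\in\F_r$ be the event that $\tau>r$ and \eqref{eq:old} holds. Suppose that, in addition, $S_r,\ldots,S_{t-1}\le\eta$. If $i\in(r,t]$ is not a clearing, then $V_i^c\le V_{i-1}^c+2\eta-z_i$. Without any clearing in $(r,t]$ we would get $V_t^c\le-1+2m_0\eta<0$, which is impossible. Hence
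\begin{equation}\label{eq:j0}
\sum_t\P(A_0)\le\P(S_0\le\eta)^{-m_0}\sum_t\P(t-m_0<\tau\le t)\le K .
\end{equation}

\emph{Step 4: the larger windows.} Let $j\ge1$ and $r=t-m_j$. Suppose that \eqref{eq:old} holds and $W_t\le x$. Then the positive coordinates of $V_t$ are due to distinct customers from the $j$th window, and these customers entered service by time $a_t+x$. So $|V_t|\le cx+\sum_{i\in I}S_i$ for some $c$-element subset $I$ of the window. Define
\begin{equation*}
A_j:=\{\tau>r\}\cap\Big(\{L_{r,t}\le c(x+1)\}\cup\bigcup_I\Big\{L_{r,t}-\sum_{i\in I}S_i\le cx\Big\}\Big),
\end{equation*}
where $I$ runs over all such subsets. By Step 2 and \eqref{eq:work}, the events $A,A_0,\ldots,A_J$ satisfy the conditions of Lemma \ref{lem:perm}.

The pair formed by $1_{\{\tau>r\}}$ and $L_{r,t}-\sum_{i\in I}S_i$ is independent of $(S_i)_{i\in I}$, and $\sum_{i\in I}S_i\le c$ with probability at least $p_1^c$. Therefore
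\begin{equation*}
\P(A_j)\le2(m_j/p_1)^c\,\P\big(\tau>r,\ L_{r,t}\le c(x+1)\big).
\end{equation*}
If $L_{r,t}\le c(x+1)$, then either $W_i=0$ for some $i\in(r,t]$, or $|V_t|=L_{r,t}$. In both cases $E_i$ occurs for some $i\in(r,t]$. So the last probability is at most
\begin{equation*}
\P(r<\tau\le t)+\sum_{r<i\le t}\P(\{\tau>i\}\cap E_i),
\end{equation*}
and its sum over $t$ is at most $m_j(1+G)$. By \eqref{eq:m0},
\begin{equation}\label{eq:j1}
\sum_t\sum_{1\le j\le J(t)}\pi_j\P(A_j)\le\frac{1+G}4 .
\end{equation}

Finally, $R_{t,J}$ fails with probability at most $e^{-t\theta^2/9}$, which is summable in $t$. Lemma \ref{lem:perm} together with \eqref{eq:big}, \eqref{eq:j0} and \eqref{eq:j1} gives $G\le K(1+\delta(v))+G/2$.
\end{proof}

\begin{lemma}\label{lem:couple}
Let $V$, $V'$ have the same inputs and initial states $v\le v'$. Then
\begin{equation*}
\sum_{n=0}^\infty\P(W_n\le x,\ V_n\ne V_n')\le K\big(1+\delta(v)+\|v-v'\|\big).
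\end{equation*}
\end{lemma}

\begin{proof}
We have $V_n\le V_n'$, and $\|V_n-V_n'\|$ is nonincreasing. If $n$ is a clearing of $V$, then $V_n=0$ and $\|V_n'\|\le(\|V_{n-1}-V_{n-1}'\|-\eta)_+$. So the queues coincide after $\lceil\|v-v'\|/\eta\rceil$ clearings. Apply Lemma \ref{lem:clear} at time $0$ and, by the strong Markov property, at each clearing, where the spread is zero.
\end{proof}

It remains to remove the term $\delta(v)$. We do this by treating servers with a large initial workload as temporarily absent.

\begin{proof}[Proof of Theorem \ref{thm:forget} for $c\ge2$.]
Comparing both queues with the one started from the coordinatewise minimum of $v$ and $v'$, we may assume that $v\le v'$. We then have to bound the expected number of $t$ with $W_t\le x$ and $W_t\ne W_t'$. Customers with $a_t<v^1-x$ wait longer than $x$. With $v^{c+1}:=\infty$, every other arrival time lies in one of the intervals
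\begin{equation*}
[v^k-x,v^k),\qquad[v^k,v^{k+1}-x),\qquad1\le k\le c .
\end{equation*}
Let $\rho(u)$ be the expected number of $l\ge0$ such that $\sum_{i<l}\min(S_i,1)\le u$. By elementary renewal theory, $\rho(u)\le C(1+u)$.

Customers with $a_t\in[v^k-x,v^k)$ and $W_t\le x$ enter service in $[v^k-x,v^k+x]$. The index of the first customer to enter service in this interval is a stopping time. So \eqref{eq:pack} bounds their expected number by $\rho(c(2x+1))\le K$.

Now consider the customers with $a_t\in[v^k,v^{k+1}-x)$, if there are any. Let $\hat V$, $\hat V'$ be the $k$-server queues with the same inputs, started from the first $k$ coordinates of $v$ and $v'$. The other servers are unavailable before time $v^{k+1}$, and $a_t+x<v^{k+1}$. Hence $W_t=\hat W_t$ whenever one of the two is at most $x$, and the same holds for $W_t'$ and $\hat W_t'$. Thus $W_t\le x$ and $W_t\ne W_t'$ imply $\hat W_t\le x$ and $\hat V_t\ne\hat V_t'$.

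Let $t$ be the first of these customers; this index is deterministic. By Lemma \ref{lem:couple}, applied from time $t$ on, they contribute at most
\begin{equation*}
K\big(1+\E[\delta(\hat V_t)]+\|v-v'\|\big).
\end{equation*}
We bound the spread in the manner of \cite{kw}. Suppose that $\delta(\hat V_t)>0$. Since $a_t\ge v^k$, the largest coordinate of $\hat V_t$ is due to some customer $i<t$. Customers $i+1,\ldots,t-1$ enter service in an interval of length $\hat\beta_t-\hat\beta_i=S_i-\delta(\hat V_t)$. By \eqref{eq:pack},
\begin{equation*}
\delta(\hat V_t)\le1+\sum_{i<t}\Big(S_i-\frac1c\sum_{i<l<t}\min(S_l,1)\Big)_+ .
\end{equation*}
Hence $\E[\delta(\hat V_t)]\le1+\E[S_0\,\rho(cS_0)]\le K$. Summing over $k$ proves \eqref{eq:count}, and with it \eqref{eq:forget}.
\end{proof}

\section{Proof in the ergodic case}\label{sec:erg}

Let the assumptions of Theorem \ref{thm:quenched} be in force. The pair $(S,Z)$ is ergodic, since $S$ is i.i.d.\ and independent of $Z$. Let $V'$ be a second queue, also started empty, with the same arrivals as $V$ and with an independent copy $S'$ of the service times.

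\begin{lemma}\label{lem:two}
Almost surely, $V_n=\bar V_n$ for all large $n$, and
\begin{equation*}
\frac1n\,\E\Big[\max_{k\le n}\|V_k-V_k'\|^2\Bigm|Z\Big]\to0 .
\end{equation*}
\end{lemma}

\begin{proof}
Let $s_n^*:=\max_{i<n}\max(S_i,S_i')$. Then $s_n^*=o(n)$ a.s., and $\E[(s_n^*)^2]=o(n)$. From \eqref{eq:kw} we get $\delta(V_{k+1})\le\max(\delta(V_k),S_k)$. So both queues have spread at most $s_n^*$ up to time $n$.

For $k\le n$, let $r$ be the last index not exceeding $k$ with $W_r=0$. Then $|V_r|\le cs_n^*$, and the case of equality in \eqref{eq:work} gives
\begin{equation}\label{eq:busy}
0\le|V_k|\le cs_n^*+\sum_{i=r}^{k-1}(S_i-cZ_{i+1}).
\end{equation}
Choose $M$ with $\gamma:=c\,\E[\min(Z_0,M)]-\E[S_0]>0$. By the ergodic theorem, the right-hand side of \eqref{eq:busy} is at most $-\gamma(k-r)+o(n)$, uniformly in $r\le k\le n$. So the largest value $\ell_n$ of $k-r$, over $k\le n$ and over both queues, is $o(n)$ a.s.

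In particular, $W_n=0$ infinitely often. Conditionally on $Z$ and $\bar V_0$, apply \eqref{eq:count} if $c=1$ and Lemma \ref{lem:couple} if $c\ge2$. It follows that $V_n=\bar V_n$ at one of these times, and hence from then on.

Next, let $X_k:=\sum_{i<k}(S_i-S_i')$. By \eqref{eq:busy} for $V$ and \eqref{eq:work} for $V'$, we have $|V_k|-|V_k'|\le cs_n^*+X_k-X_r$. The roles of the two queues can be exchanged, and every coordinate is within $s_n^*$ of the average of its vector. Therefore
\begin{equation*}
\max_{k\le n}\|V_k-V_k'\|\le3s_n^*+\max\{|X_k-X_r|:0\le r\le k\le n,\ k-r\le\ell_n\}.
\end{equation*}
The walk $X$ is centred, has finite variance and is independent of $Z$. By the tightness in Donsker's theorem, the last maximum is $o(\sqrt n)$ in conditional probability, for almost every $Z$. The variables $n^{-1}\max_{k\le n}X_k^2$ are uniformly integrable, so the convergence also holds in the conditional $L^2$-norm.
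\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quenched}.]
Write $\E_Z$ for the expectation given $Z$, and define
\begin{align*}
D_i&:=\sum_{j\ge i}\big(\E_Z[\Phi(W_j)\mid\F_i]-\E_Z[\Phi(W_j)\mid\F_{i-1}]\big),\\
H_k&:=\sum_{j>k}\big(\E_Z[\Phi(W_j)\mid\F_k]-\E_Z[\Phi(W_j)]\big).
\end{align*}
By \eqref{eq:forget}, both series converge absolutely. As in \eqref{eq:diff}, $|D_i|\le K\zeta_i$, and the $D_i$ are martingale differences given $Z$. Moreover,
\begin{equation*}
T_k-\E_Z[T_k]=D_1+\ldots+D_k-H_k,\qquad|H_k|\le K\,\E\big[1+\|V_k-V_k'\|\bigm|S,Z\big].
\end{equation*}
By Lemma \ref{lem:two} and Jensen's inequality, $\E_Z[\max_{k\le n}H_k^2]=o(n)$ a.s.

By the Markov property, $\E_Z[D_i^2\mid\F_{i-1}]=h(V_{i-1};Z_i,Z_{i+1},\ldots)$ for a bounded measurable function $h$ that does not depend on $i$. For large $i$ we may replace $V_{i-1}$ with $\bar V_{i-1}$. The ergodic theorem then gives
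\begin{equation*}
\frac1n\sum_{i=1}^n\E_Z[D_i^2\mid\F_{i-1}]\to\sigma^2:=\E[h(\bar V_0;Z_1,Z_2,\ldots)]\quad\text{a.s.}
\end{equation*}
For almost every $Z$ this also holds a.s.\ under the conditional law. Lindeberg's condition follows from $|D_i|\le K\zeta_i$. These are the hypotheses of the functional central limit theorem for martingales (Section 18 of \cite{billingsley}), which gives the first assertion. By bounded convergence, $n^{-1}\sum_{i\le n}\E_Z[D_i^2]\to\sigma^2$, so $n^{-1}\Var(T_n\mid Z)\to\sigma^2$.

Finally, let $\Phi=1_{(x,\infty)}$. Given $Z$, the variables $\Phi(W_j)$ are nondecreasing functions of independent variables, so their covariances are nonnegative by Harris' inequality. With Lemma \ref{lem:two} and the ergodic theorem, this yields
\begin{equation*}
\sigma^2\ge\E\big[\Var(\Phi(\bar W_0)\mid Z)\big].
\end{equation*}
We have $\P(\bar W_0=0)>0$, since $\bar W_n=0$ infinitely often. If $S_0$ is unbounded, then $\P(\bar W_0>x\mid Z)>0$ a.s., because the preceding $c$ services may all be long. Hence $\sigma>0$.
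\end{proof}

\section{Proof in the short memory case}\label{sec:short}

\begin{proof}[Proof of Theorem \ref{thm:annealed} (a).]
By the triangle inequality, it suffices to change a single $z_i$, by an amount $h\le1$. Conditioning on $V_{i-1}$, we may assume that $i=1$ and that the initial state $v$ is arbitrary.

Let $\Phi$ be Lipschitz. By \eqref{eq:nonexp}, $\|V_j-V_j'\|\le h$ for all $j$. So $|\Phi(W_j)-\Phi(W_j')|$ is at most $\operatorname{Lip}(\Phi)h$, and it vanishes outside the event in \eqref{eq:count}. The claim follows from Theorem \ref{thm:forget}.

In the second case, let $f$ be a bounded density of $S_0$ that vanishes on $(-\infty,0)$, and let $\bar F(u):=\P(S_0>u)$. Put $\tau:=\inf\{n\ge1:W_n=0\}$. We have
\begin{equation*}
\P(W_j>x)=\E[\bar F(x+z_j-W_{j-1})].
\end{equation*}
For $j\ge2$, induction shows that $W_{j-1}=\max(\xi-z_1,\xi')$, where $\xi,\xi'$ do not depend on $z_1$, and that $\xi-z_1>\xi'$ exactly when $\tau>j-1$. Consequently, for all $j\ge1$, the probability $\P(W_j>x)$ is absolutely continuous in $z_1$ with derivative $-\gamma_j$, where
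\begin{equation*}
\gamma_j:=\E\big[f(x+a_j-v-Y_{j-1})1_{\{\tau>j-1\}}\big].
\end{equation*}
As $\Phi(W_j)$ is monotone in $z_1$, it is enough to show that $\sum_j\gamma_j\le C(1+x)$ for every arrival sequence.

Clearly $\gamma_1\le\sup f$. For $t\ge0$, integrating out $S_t$ gives
\begin{equation*}
\gamma_{t+2}\le\E\big[(f*f)(x+a_{t+2}-v-Y_t)1_{\{\tau>t\}}\big].
\end{equation*}
The function $f*f$ vanishes on $(-\infty,0)$. On $[l,l+1)$, $l\in\N$, it is at most $2\,\P(S_0\ge l/2)\sup f$.

Let $b_t:=a_{t+2}-v-2s_0$. If $Y_t\le b_t$ and $S_t,S_{t+1}\le s_0$, then $\tau\le t+2$. So $\tau$ satisfies the hypothesis of Lemma \ref{lem:green}. The condition $x+a_{t+2}-v-Y_t\in[l,l+1)$ confines $Y_t$ to a unit interval contained in $(-\infty,b_t+x+2s_0]$. Lemma \ref{lem:green} now yields
\begin{equation*}
\sum_{t\ge0}\gamma_{t+2}\le C(1+x)\sum_{l\ge0}\P(S_0\ge l/2)\le C(1+x).\qedhere
\end{equation*}
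\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:annealed} (b).]
We use martingale approximation as in \cite{heyde,wu}. We may take $(\eps_n)$ independent of $S$. The sequence $Z$ is ergodic, so Lemma \ref{lem:two} allows us to replace $\Phi(W_j)$ with $\phi_j:=\Phi(\bar W_j)$. Let $\G_i$ be generated by the pairs $(\eps_k,S_{k-1})$, $k\le i$, and let $P_i:=\E[\,\cdot\mid\G_i]-\E[\,\cdot\mid\G_{i-1}]$.

Replace $(\eps_0,S_{-1})$ by an independent copy, and mark the resulting variables with a star. Then $P_0\phi_j=\E[\phi_j-\phi_j^*\mid\G_0]$. The replacement does not affect $\bar V_{-1}$, so
\begin{equation*}
\|\bar V_0-\bar V_0^*\|\le|S_{-1}-S_{-1}^*|+|Z_0-Z_0^*| .
\end{equation*}
Integrate over $S_0,S_1,\ldots$, using \eqref{eq:forget} for the change of the state at time $0$ and part (a) for the change of $Z_1,Z_2,\ldots$. This gives
\begin{equation*}
\Lambda:=\sum_{j\ge0}|P_0\phi_j|\le(K+L)\,\E\big[1+|S_{-1}-S_{-1}^*|+\Delta\bigm|\G_0\big]\in L^2 .
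\end{equation*}
Thus the variables $\bar D_i:=\sum_{j\ge i}P_i\phi_j$ form a stationary ergodic sequence of square integrable martingale differences.

Put $e_k:=\E[\Lambda|P_0\phi_k|]$, so that $\sum_ke_k=\E[\Lambda^2]<\infty$. Since $\phi_j-\mu=\sum_{i\le j}P_i\phi_j$, orthogonality and stationarity give
\begin{align*}
\E\Big[\Big(\sum_{j=1}^n(\phi_j-\mu-\bar D_j)\Big)^2\Big]
&=\sum_{i\le0}\E\Big[\Big(\sum_{j=1}^nP_i\phi_j\Big)^2\Big]+\sum_{i=1}^n\E\Big[\Big(\sum_{j>n}P_i\phi_j\Big)^2\Big]\\
&\le2\sum_{k\ge1}\min(k,n)\,e_k=o(n).
\end{align*}
The central limit theorem for stationary ergodic martingale differences (Section 18 of \cite{billingsley}) completes the proof.
\end{proof}

We close with departure processes. In a single-server queue, the time between the departures of customers $n-1$ and $n$ is
\begin{equation*}
\tilde Z_n=S_n+(Z_n-W_{n-1}-S_{n-1})_+ .
\end{equation*}
Consider two such queues with $W_0=W_0'$. Apply the identity $|u_+-u_+'|+|u_--u_-'|=|u-u'|$ to $u=W_{n-1}+S_{n-1}-Z_n$ and sum over $n$. We obtain
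\begin{equation}\label{eq:l1}
\sum_{n=1}^N|\tilde Z_n-\tilde Z_n'|\le\sum_{n=1}^N|Z_n-Z_n'|+2\sum_{n=0}^N|S_n-S_n'| ,
\end{equation}
a form of the known contraction property of the queuing map, cf.\ \cite{prabhakar}.

\begin{lemma}\label{lem:dep}
Let $c=1$ and let $Z$ have short memory, with $\E[S_0]<\E[Z_0]$. In the stationary regime, $\tilde Z$ has short memory and the same mean as $Z$.
\end{lemma}

\begin{proof}
The variable $\tilde Z_n$ is a function of the i.i.d.\ pairs $(\eps_k,S_k)$, $k\le n$. Replacing $(\eps_0,S_0)$ does not affect $\bar W_{-1}$. So \eqref{eq:l1}, applied from time $-1$, gives
\begin{equation*}
\sum_{n\ge0}|\tilde Z_n-\tilde Z_n^*|\le\Delta+2|S_0-S_0^*|\in L^2 .
\end{equation*}
The means agree because $\tilde Z_n-Z_n$ is an integrable increment of the stationary sequence $\bar W_n+S_n$.
\end{proof}

\begin{remark}\label{rem:tandem}{\rm
Let $\Phi$ be as in Theorem \ref{thm:annealed}. Suppose that the queue receives the output of $k$ initially empty single-server stations in series, which are fed by an arbitrary deterministic arrival sequence. Let all service times be independent, with variance $\sigma_i^2$ at the $i$th upstream station. By \eqref{eq:l1} and Theorem \ref{thm:annealed} (a), changing one upstream service time by $h$ changes $\E[T_n\mid Z]$ by at most $2Lh$. The Efron--Stein inequality and Theorem \ref{thm:conc} therefore give
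\begin{equation*}
\Var(T_n)\le K^2n+4L^2(n+1)(\sigma_1^2+\ldots+\sigma_k^2),
\end{equation*}
whatever the external arrivals and the loads of the stations.}
\end{remark}

\end{document}
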